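# Density Estimators that Cannot be Corrected without Spoiling their Projections

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A density estimator that takes negative values, or has the wrong integral, can be made bona fide at essentially no cost in integrated squared error. We show that this principle breaks down when a multivariate estimator is judged by the largest mean integrated squared error among its one-dimensional projections. Consider $n$ i.i.d. observations in dimension $d$, whose projections have bounded second moments and densities in a Sobolev ball of order $\beta>2$, the bounds being fixed and sufficiently large. A signed kernel estimator has the rate $n^{-2\beta/(2\beta+1)}$ in every dimension. We find the minimax rate over all bona fide estimators, up to logarithmic factors, for every $d$. It is $n^{-2\beta/(2\beta+1)}$ up to $d=n^{1/(2\beta+1)}$, then $d/n$, and $n^{-4/5}$ from $d=n^{1/5}$ on. The classical limit for non-negative kernels thus becomes a limit for every estimator that is a density. For $d\ge n^4$ we remove the logarithms, and find the exact order of the minimax risk for estimators that are always within a given $L_1$ distance of a density.

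*Key words:* bona fide densities, high dimension, higher-order kernels, mean integrated squared error, minimax rates, projections

## 1. Introduction and summary

Higher-order kernels and superkernels owe their precision to negative weights. The ordinary estimator with a non-negative kernel has mean integrated squared error (MISE) of order $n^{-4/5}$ at best, however smooth the density, a rate going back to Rosenblatt (1956). A signed kernel can exploit $\beta>2$ derivatives and reach
$$\rho_n=n^{-2\beta/(2\beta+1)},$$
but the resulting estimate is not a density and cannot be used for simulation.

Glad *et al.* (2003), following Gajek (1986) and Hall & Murison (1993), showed how to remove this drawback. If the positive part of an estimate has too much mass, lowering and truncating it gives a density without increasing the integrated squared error. If it has too little, it can be repaired at an arbitrarily small cost. They note that the method extends to several dimensions, and recommend drawing smoothed bootstrap samples from the corrected estimate. This suggests that estimators that are not densities have no real advantage.

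In many dimensions, however, the error of the joint density is seldom the quantity of interest. Someone who is handed simulated data will look at single variables, contrasts or portfolio returns, and will want each such linear combination to have the right distribution. A signed estimator can have higher-order precision for all of them, whatever the dimension. We ask whether a density can.

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. An estimator $\hat f$ is an integrable function on $\mathbb R^d$ depending measurably on the data. For a unit vector $u$, let $g_u(s)$ be the integral of $g$ over the hyperplane $u\cdot x=s$, so that $f_u$ is the density of $u\cdot X$. Our criterion is
$$R(\hat f,f)=\sup_{|u|=1}\ \mathrm E_f\int\{\hat f_u(s)-f_u(s)\}^2\,ds .$$
Writing $g^*(z)=\int e^{iz\cdot x}g(x)\,dx$, we have
$$\int(\hat f_u-f_u)^2\,ds=\frac1{2\pi}\int|\hat f^*(tu)-f^*(tu)|^2\,dt. \tag{1}$$
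Let $\mathcal F_d$ be the class of densities such that, for all unit vectors $u$,
$$\int(1+t^2)^\beta|f^*(tu)|^2\,dt\le L,\qquad \mathrm E_f(u\cdot X)^2\le L. \tag{2}$$

The *defect* of a function $g$ is its $L_1$ distance from the set of densities. It equals $\int g^-+|\int g^+-1|$, and so measures both negativity and wrong total mass. Put
$$R_n(d,\nu)=\inf_{\hat f}\ \sup_{f\in\mathcal F_d}R(\hat f,f),$$
the infimum being over estimators whose defect is at most $\nu$ for every sample. Thus $\nu=0$ gives the bona fide estimators and $\nu=\infty$ gives all estimators.

Throughout, $\beta>2$ is fixed and $L$ is at least a sufficiently large $L_0(\beta)$. The letters $c,C$ denote positive constants depending at most on $\beta$ and $L$, and $\asymp$ means equality up to such constants. All statements are for $n\ge n_0(\beta,L)$.

In section 2 we note that $R_n(d,\infty)\asymp\rho_n$ in every dimension. We then prove that, up to logarithmic factors, the bona fide minimax risk $R_n(d,0)$ is

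* $\rho_n$, when $d\le n^{1/(2\beta+1)}$;
* $d/n$, when $n^{1/(2\beta+1)}\le d\le n^{1/5}$; and
* $n^{-4/5}$, when $d\ge n^{1/5}$.

The lower bounds place no restriction on the form of the estimator or on computing time. They therefore apply to every conceivable correction, including those that go back to the data. In section 3 we find the exact order of $R_n(d,\nu)$ for $d\ge n^4$. Section 4 gives two examples and discusses related work, and section 5 has some closing remarks. The main proofs are in the appendix.

## 2. Estimator correction in growing dimension

We first need a signed estimator, and use a generalized jackknife of the kind introduced by Schucany & Sommers (1977). Put $m=\lceil\beta\rceil+2$. For $h>0$ and $0<\varepsilon\le\frac12$, let
$$\tau_0=h^2,\qquad \tau_j=jh^2/\varepsilon\quad(1\le j\le m),\qquad c_j=\prod_{k\ne j}\frac{\tau_k}{\tau_k-\tau_j}.$$
Let $K$ be the combination, with coefficients $c_0,\dots,c_m$, of the $N(0,\tau_jI_d)$ densities, and put
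$$\hat f(x)=n^{-1}\sum_{i=1}^nK(x-X_i). \tag{3}$$

**Lemma 1**

*The estimator (3) has defect at most $C\varepsilon$. For every $f\in\mathcal F_d$ and every $u$, the integrated squared bias of $\hat f_u$ is at most $C\varepsilon^{2-\beta}h^{2\beta}$, and its integrated variance is at most $C/(nh)$.*

*Proof.* The $c_j$ are the Lagrange weights for extrapolation to zero, so $\sum c_j=1$ and $\sum c_j\tau_j^k=0$ for $1\le k\le m$. Also $|c_j|\le C\varepsilon$ for $j\ge1$. Hence $\hat f$ is within $C\varepsilon$ in $L_1$ of the normal kernel estimator with bandwidth $h$.

Put $H=h/\sqrt\varepsilon$. Then $\sum|c_j|\tau_j^k\le C\varepsilon H^{2k}$ for $1\le k\le m+1$. Taylor's formula, applied to $K^*(tu)=\sum c_j\exp(-\tau_jt^2/2)$, gives
$$|1-K^*(tu)|\le C\varepsilon\min\{|Ht|^2,|Ht|^{2m+2}\}\le C\varepsilon|Ht|^\beta .$$
The bias bound follows from (1) and (2). The integrated variance is at most $(2\pi n)^{-1}\int K^*(tu)^2dt\le C/(nh)$. ∎

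Taking $\varepsilon=\frac12$ and $h=n^{-1/(2\beta+1)}$ gives $R(\hat f,f)\le C\rho_n$.

This rate cannot be improved. The minimax MISE for univariate densities supported by a fixed interval, and lying in a large enough Sobolev ball of order $\beta$, is at least $c\rho_n$; see, for example, Donoho *et al.* (1996). Adjoining $d-1$ independent standard normal coordinates gives members of $\mathcal F_d$. Indeed, the first coordinate secures the Sobolev bound when $u_1^2\ge\frac12$, and the normal ones secure it otherwise. Thus
$$R_n(d,\infty)\asymp\rho_n\quad\text{for all }d. \tag{4}$$
The plain normal kernel estimator is bona fide and has $R\le C\{h^4+1/(nh)\}$, so
$$R_n(d,0)\le Cn^{-4/5}\quad\text{for all }d. \tag{5}$$

To do better than (5), we correct (3) by the minimum distance method (cf. Yatracos, 1985). Put $|||g|||=\sup_u\|g_u\|_2$, and list the finite normal mixtures with rational parameters as $g_1,g_2,\dots$. Let $\tilde f$ be the first $g_j$ for which $|||g_j-\hat f|||$ is within $1/n$ of its infimum.

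Every $f\in\mathcal F_d$ is a limit of such mixtures in this norm. To see this, convolve $f$ with a narrow normal density, and then replace $f$ in the convolution by weakly convergent discrete distributions. The triangle inequality now gives
$$|||\tilde f-f|||\le2\,|||\hat f-f|||+1/n. \tag{6}$$
The right-hand side involves the worst direction for the sample at hand, and this is where the dimension enters. Our first theorem shows that the resulting loss is unavoidable.

**Theorem 1**

*Let $\beta>2$, $L\ge L_0(\beta)$ and $n\ge n_0(\beta,L)$. Then, for every $d\ge1$,*
$$c\max\Big\{\rho_n,\ \frac{\min(d/n,\;n^{-4/5})}{\log n}\Big\}\le R_n(d,0)\le C\max\Big\{\rho_n,\ \min\Big(\frac{d\log n}{n},\;n^{-4/5}\Big)\Big\}.$$

For $d=\lfloor n^\gamma\rfloor$, the bona fide minimax risk is therefore $n^{-e(\gamma)+o(1)}$, where
$$e(\gamma)=\min\Big\{\frac{2\beta}{2\beta+1},\ \max\Big(1-\gamma,\frac45\Big)\Big\}.$$

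The lower bound rests on two conflicting demands. The density may have a faint ripple in a direction that the data do not reveal. To reproduce it, a bona fide estimator must put much of its mass near the observations or their mirror images. It must then smooth these clusters of mass, and this disturbs a relation that the coordinates of $X$ satisfy almost exactly. The mean squared departure from that relation can be read off from the projections, and non-negative weights cannot cancel a square.

## 3. Partial correction in high dimension

One might settle for an estimator that is nearly a density. In high dimension, the price of each reduction of the defect can be found exactly.

**Theorem 2**

*Let $\beta>2$, $L\ge L_0(\beta)$, $n\ge n_0(\beta,L)$ and $d\ge n^4$. Then, uniformly in $0\le\nu\le1$,*
$$R_n(d,\nu)\asymp\min\big\{n^{-4/5},\ \nu^{-(\beta-2)/(2\beta+1)}\rho_n\big\}.$$
*In particular, $R_n(d,0)\asymp n^{-4/5}$.*

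The two terms are equal at $\nu=n^{-2/5}$. A permitted defect smaller than this brings no gain in rate. At the other end, the unrestricted rate $\rho_n$ is lost as soon as the permitted defect tends to zero, however slowly.

For the upper bound, use (5), or lemma 1 with $\varepsilon=c\nu$ and $h=(\varepsilon^{\beta-2}/n)^{1/(2\beta+1)}$. The lower bound is proved in the appendix.

## 4. Illustrations and comparison

### 4.1. A fourth-order example

Let $\beta=4$, and let $\hat f_h$ be the normal kernel estimator with bandwidth $h$. The kernel of $2\hat f_h-\hat f_{h\sqrt2}$ has transform $1-(1-e^{-h^2|z|^2/2})^2$. With $h=n^{-1/9}$, all projections of this estimator have MISE of order at most $n^{-8/9}$, in every dimension.

Theorem 1 gives the best exponent that a corrected version can have over $\mathcal F_d$, when $d=\lfloor n^\gamma\rfloor$:

| | $\gamma\le1/9$ | $1/9\le\gamma\le1/5$ | $\gamma\ge1/5$ |
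|---|---|---|---|
| Uncorrected | $8/9$ | $8/9$ | $8/9$ |
| Best bona fide | $8/9$ | $1-\gamma$ | $4/5$ |

Each projection can still be corrected separately, without loss, by the method of Glad *et al.* (2003). For $\gamma>1/9$, it follows that the corrected curves cannot always be the projections of one joint density.

### 4.2. A nearly normal example

The densities used to prove theorem 1 are specially built, but the phenomenon also occurs in a simple parametric family. Let $\phi_d$ be the standard normal density, and let $\mathcal G_d$ consist of the densities proportional to
$$\phi_d(x)\{1+a_0\cos(\theta\cdot x)\},\qquad|\theta|\le2,$$
where $a_0$ is the absolute constant of lemma 5 in the appendix.

**Corollary**

*For $n$ large and $d\ge n^4$, the minimax value of $R$ over $\mathcal G_d$ among bona fide estimators is of exact order $n^{-4/5}$. A superkernel estimator has $R\le C(\log n)^{1/2}/n$ throughout $\mathcal G_d$, for every $d$.*

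*Proof.* For $\nu=0$, the proof of the lower bound in theorem 2 uses only members of $\mathcal G_d\subset\mathcal F_d$. The matching upper bound is (5).

For the second claim, put $t_0=2+(\log n)^{1/2}$. Take $K^*(z)=k(|z|/t_0)$, where $k$ is smooth, $0\le k\le1$, $k=1$ on $[0,1]$ and $k=0$ on $[2,\infty)$. The integrated variance is at most $Ct_0/n$. Since $|f^*(z)|\le2\exp\{-(|z|-2)^2/2\}$ for $|z|\ge2$, the integrated squared bias is at most $C/n$. ∎

### 4.3. Comparison with related work

Asking one estimate to serve many purposes, with the supremum outside the expectation, is in the spirit of the plug-in property of Bickel & Ritov (2003).

The closest results known to us on the cost of non-negativity concern synthetic data. Abowd *et al.* (2021) show that, under differential privacy, non-negative weights increase the largest expected squared error over a set of counting queries. Ullman & Vadhan (2020) show, assuming one-way functions, that private synthetic data with accurate two-way marginals cannot be generated efficiently. Risteski & Vuong (2026) give a cryptographic obstruction to generating fresh samples from Ising models. Our bounds involve neither privacy nor computational assumptions. Axelrod *et al.* (2020) study a different information-theoretic question, namely by how much a sample can be enlarged without detection.

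Several ideas in the proofs are borrowed:

* Lemma 3 adapts Ullman and Vadhan's device of enforcing constraints through low-dimensional marginals.
* That accuracy under a random prior ties the output to individual observations is the principle of tracing arguments (Dwork *et al.*, 2015).
* Densities with one hidden direction come from projection pursuit (Friedman *et al.*, 1984). They are used for lower bounds by Diakonikolas *et al.* (2017) and, in periodic form, by Bruna *et al.* (2021).
* Lemma 4 splits a likelihood ratio by degree, as in Kunisky *et al.* (2019), and uses a standard restricted isometry argument.

## 5. Concluding remarks

1. There is no conflict with Glad *et al.* (2003), whose guarantee concerns the joint integrated squared error. Correction also remains essentially free if the supremum over $u$ is replaced by an average with weights fixed in advance. The loss is then a squared Hilbert seminorm, and one can project on the closure of the convex set of densities.

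2. The unfavourable direction in $R(\hat f,f)$ may depend on $f$, but not on the sample. The loss is therefore not caused by searching the data for a bad projection.

3. Randomization does not help, since averaging over it increases neither the risk nor the bound on the defect.

4. The results concern rates. We have not tried to obtain useful constants, and the correction in (6) is not offered as a practical algorithm. We do not know the right logarithmic factors in theorem 1, or the smallest dimension for which theorem 2 holds.

## Appendix

All $o(\cdot)$ terms refer to $n\to\infty$, uniformly in the other quantities over the ranges stated.

### Proof of theorem 1: upper bound

By (5) we may assume $d\le n^{1/5}$. Take (3) with $\varepsilon=\frac12$ and $h=n^{-1/(2\beta+1)}$, and put $Z_u=\|\hat f_u-\mathrm E\hat f_u\|_2$. By (6) and the bias bound of lemma 1, it suffices to show that
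$$\mathrm E\sup_uZ_u^2\le C\{1/(nh)+d(\log n)/n\}. \tag{7}$$

The variable $Z_u$ is the supremum of $n^{-1}\sum_i\{\chi(X_i)-\mathrm E\chi(X_i)\}$ over the functions $\chi(x)=(K_u*g)(u\cdot x)$, with $g$ in a countable dense subset of the unit ball of $L_2(\mathbb R)$. For such a supremum $Z$, with $|\chi|\le b$ and $\operatorname{Var}\chi(X)\le v$, Talagrand's inequality (Bousquet, 2002) gives
$$\Pr\{Z>2\mathrm EZ+C(\sqrt{vx/n}+bx/n)\}\le e^{-x}\qquad(x>0).$$
Here we may take $b=\|K_u\|_2\le Ch^{-1/2}$ and $v=\|K_u\|_1^2\sup f_u\le C$, since (2) bounds $f_u$. Also $\mathrm EZ_u^2\le C/(nh)$.

Take an $n^{-2}$-net of the unit sphere with at most $(3n^2)^d$ points. A union bound and integration over $x$ show that the maximum of $Z_u^2$ over the net has mean at most
$$C\Big\{\frac1{nh}+\frac{d\log n}n+\frac{(d\log n)^2}{n^2h}\Big\}.$$
The last term is dominated by the second, as $d\log n\le nh$.

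Finally, (1) and $\int t^2K^*(tu)^2dt\le Ch^{-3}$ give
$$|Z_u-Z_{u'}|\le Ch^{-3/2}|u-u'|\Big(n^{-1}\sum_i|X_i|+\mathrm E|X|\Big).$$
Since $\mathrm E|X|^2\le Ld$, passing from the net to the sphere adds at most $C/n$. This proves (7). ∎

### Proof of theorem 1: lower bound

By (4) we may assume $d\ge n^{1/(2\beta+1)}$. We construct a density $f_0$ and prove three lemmas about it.

Put $\ell=\lceil\log_2n\rceil$ and $r=A\ell$, where $A$ is a large integer depending only on $\beta$. Let $B_{kj}$ ($1\le k\le r$, $j\ge1$) be independent random signs. Let $N_{kj}$ be independent noise variables, each the mean of $m+1$ independent uniforms on $[-\frac12,\frac12]$. A *cell* is the random vector with coordinates
$$W_{kj}=B_{kj}+N_{kj}\quad(k\le r,\ j\le\ell),\qquad T=r^{-1/2}\sum_{k\le r}\sum_{j\ge1}2^{-j}B_{kj}.$$
Note that $\frac12\le|W_{kj}|\le\frac32$ and $|T|\le\sqrt r$. Moreover, $T$ is within $\sqrt r\,2^{-\ell}$ of
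$$J(W)=r^{-1/2}\sum_{k\le r}\sum_{j\le\ell}2^{-j}\operatorname{sign}W_{kj}.$$

A *block* consists of six independent cells, and has dimension $p=6(r\ell+1)\asymp\log^2n$. Let $f_0$ be the density of $M=\lfloor d/p\rfloor$ independent blocks, with independent noise variables in the remaining coordinates. Then $f_0(-x)=f_0(x)$. For large $n$ we have $M\ge d/(2p)$, and at least $d/2$ coordinates are of type $W$.

**Lemma 2**

*Under $f_0$, $\mathrm E(z\cdot X)^2\le2|z|^2$ and $|f_0^*(z)|\le(1+c|z|^2)^{-m/2}$, with $c$ depending only on $\beta$.*

*Proof.* Both properties are preserved when independent symmetric vectors are joined. Since $|\sin x/x|\le(1+x^2/3)^{-1/2}$, the characteristic function of a noise variable is at most $(1+c_0v^2)^{-(m+1)/2}$ in modulus, where $c_0=1/\{12(m+1)^2\}$. It remains to treat one cell. The moment bound follows from $\mathrm E(v\cdot W)^2\le\frac54|v|^2$ and $\mathrm ET^2=\frac13$.

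Put $\tau=t/\sqrt r$. The sum $\sum_{j>\ell}2^{-j}B_{kj}$ is uniform on $[-2^{-\ell},2^{-\ell}]$. Hence
$$|\mathrm Ee^{i(v\cdot W+tT)}|\le(1+c_0|v|^2)^{-m/2}\,\Pi,$$
where
$$\Pi=(1+4^{-\ell}\tau^2/3)^{-r/2}\prod_{k,j}\frac{|\cos(v_{kj}+2^{-j}\tau)|}{(1+c_0v_{kj}^2)^{1/2}}.$$
We show that $\Pi\le(1+ct^2)^{-m/2}$. For $|x|\le1$ and real $y$,
$$|\cos(y+x)|\,(1+c_0y^2)^{-1/2}\le e^{-cx^2},$$
as is seen by treating $|y|\ge|x|/2$ and $|y|<|x|/2$ separately. There are three cases.

* If $|\tau|\le2$, the factors with $j=1$ give $\Pi\le e^{-ct^2/4}$.
* If $2<|\tau|\le2^\ell$, some $j\le\ell$ has $\frac12<2^{-j}|\tau|\le1$. For $A$ large, this gives $\Pi\le e^{-cr/4}\le(1+r4^\ell)^{-m/2}\le(1+t^2)^{-m/2}$.
* If $|\tau|>2^\ell$, put $x=4^{-\ell}\tau^2>1$. For $A$ large, $(1+x/3)^{r/m}\ge(4/3)^{r/m-1}(1+x/3)\ge1+r4^\ell x=1+t^2$, so the first factor of $\Pi$ suffices. ∎

Let $\tilde f$ be bona fide. Draw the data from $f_0$, and then a point $Y$ from $\tilde f$. We say that $Y$ *copies* a given block if, for some $i$, the signs of the $W$ coordinates of $Y$ in that block all agree with those of $X_i$, or all agree with those of $-X_i$.

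**Lemma 3**

*Suppose $R(\tilde f,f_0)\le\delta^2$, where $n^{-1/2}\le\delta\le n^{-2/5}$. If some fixed block is copied with probability at least $\frac14$, then $\delta^2\ge cn^{-4/5}(\log n)^{-3/5}$.*

*Proof.* Let $\chi$ be a smooth function of one or two coordinates. Suppose that its support in those coordinates is compact with measure at most $C\sqrt r$, and that it is bounded by $C$ together with its derivatives up to order three. Then $|\chi^*(z)|\le C\sqrt r(1+|z|)^{-3}$. Fourier inversion, polar coordinates, the Cauchy–Schwarz inequality and (1) give
$$\Big|\mathrm E\chi(Y)-\int\chi f_0\Big|\le C\sqrt r\,\sup_u\int\frac{\mathrm E|\tilde f^*(tu)-f_0^*(tu)|}{(1+|t|)^2}\,dt\le C\sqrt r\,\delta. \tag{8}$$

Fix a smooth, compactly supported, odd function $\sigma$, with $0\le\sigma\le1$ on $[0,\infty)$ and $\sigma=1$ on $[\frac12,\frac32]$. Fix also a smooth, compactly supported $\psi$ with $\psi(x)=x$ on $[-2,2]$. Write $(W,T)$ now for the coordinates of $Y$ in one cell. By (8),
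$$\mathrm E\{\sigma(W_{kj})-\operatorname{sign}W_{kj}\}^2\le1-\mathrm E\sigma(W_{kj})^2\le C\sqrt r\,\delta.$$
Applying (8) to a smooth cut-off function gives $\Pr(|T|>2\sqrt r)\le C\sqrt r\,\delta=o(1)$. Next, put
$$S=\psi(T/\sqrt r)-r^{-1}\sum_{k,j}2^{-j}\sigma(W_{kj}).$$
Then $S^2$ is a linear combination of functions covered by (8), with coefficients of total modulus at most 4. On the support of $f_0$ we have $|S|\le2^{-\ell}$. Therefore $\mathrm ES^2\le4^{-\ell}+C\sqrt r\,\delta$, and Minkowski's inequality gives
$$\mathrm E\{\sqrt r\,\psi(T/\sqrt r)-J(W)\}^2\le Cr^{3/2}\delta .$$

Let $\mathbf T\in\mathbb R^6$ collect the $T$ coordinates of $Y$ in the given block. Put $h=C_1r^{3/4}\delta^{1/2}$, with $C_1$ large. With probability at least $\frac78$, $\mathbf T$ is within $h$ of the vector of the six values $J(W)$. When the block is copied, that vector is one of $2n$ points determined by the data. So, with probability at least $\frac18$, $\mathbf T$ lies in a union of $2n$ data-dependent balls of radius $h$.

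Let $\mathbf T'$ come from a second draw, independent of the first given the data. Split the union into $2n$ disjoint sets of diameter at most $2h$. The Cauchy–Schwarz and Jensen inequalities give $\Pr(|\mathbf T-\mathbf T'|\le2h)\ge1/(128n)$.

Let $Z$ be standard normal in these six coordinates and zero in the others. Then
$$\frac{e^{-2}}{128n}\le\mathrm E\exp\Big(-\frac{|\mathbf T-\mathbf T'|^2}{2h^2}\Big)=\mathrm E|\tilde f^*(Z/h)|^2\le2\,\mathrm E|(\tilde f^*-f_0^*)(Z/h)|^2+2\,\mathrm E|f_0^*(Z/h)|^2 .$$
The length of $Z$ has a bounded density and is independent of its direction. The first term on the right is therefore at most $Ch\delta^2$, by (1). The second is at most $Ch^6$, by lemma 2 and $m>3$, and $h^6=o(h\delta^2)$. Hence $r^{3/4}\delta^{5/2}\ge c/n$, as claimed. ∎

The next lemma will force $Y$ to copy. Put $\omega^2=32p$, and let $\theta\sim N(0,\omega^2I_d/d)$ be independent of the data. Write $\mathrm E_\theta$ for expectation over $\theta$ alone, and define
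$$\Lambda_\theta=\prod_{i=1}^n\{1+a\sin(\theta\cdot X_i)\},\qquad G(z)=\mathrm E_\theta\{\Lambda_\theta\sin(\theta\cdot z)\},\qquad D(z)=\min_{i,\pm}|z\pm X_i|.$$

**Lemma 4**

*If $n^{-1/2}\le a\le n^{-1/3}$ and $na^2\le d/(100\log n)$, then*
$$\mathrm E_{f_0}\sup_z\Big[G(z)-\frac a2\exp\Big\{-\frac{\omega^2D(z)^2}{2d}\Big\}\Big]^+=o(a).$$

*Proof.* Put $q=\lfloor d/(4\log n)\rfloor$, so that $4ena^2\le q$. Expand
$$\Lambda_\theta=\sum_{I\subset\{1,\dots,n\}}a^{|I|}\prod_{i\in I}\sin(\theta\cdot X_i).$$
For fixed $\theta$ the terms are orthogonal under $f_0$, by symmetry. The sum of those with $|I|>q$ has second moment at most
$$\sum_{j>q}(na^2)^j/j!\le\sum_{j>q}(ena^2/j)^j\le4^{-q}.$$
Its contribution to $G$ is thus bounded, uniformly in $z$, by a variable with mean at most $2^{-q}=o(a)$.

Write $X_w=\sum w_iX_i$. Let $\Omega$ be the event that
$$|X_w|^2\ge\eta d|w|^2\quad\text{for all }w\in\{0,\pm1,\pm2\}^n\text{ with at most }2q\text{ non-zero entries},$$
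where $\eta$ is a small constant. Fix $w\ne0$ and condition on all the signs $B_{kj}$. The $W$ coordinates of $X_w/|w|$ are then independent. Their characteristic functions are bounded by $(1+c_0v^2)^{-(m+1)/2}$, so their densities are bounded by $C$. Markov's inequality, applied to $\exp\{-|X_w|^2/(\eta|w|^2)\}$, gives
$$\Pr(|X_w|^2<\eta d|w|^2)\le e^d(C\sqrt{\pi\eta})^{d/2}\le e^{-2d}$$
for small $\eta$. There are at most $(5n)^{2q}\le e^d$ such vectors $w$, so $\Pr(\Omega^c)\le e^{-d}$. Since $\mathrm E_{f_0}\Lambda_\theta^2\le e^{na^2}$, it follows that
$$\mathrm E_{f_0}\big(1_{\Omega^c}\sup_z|G(z)|\big)\le e^{(na^2-d)/2}=o(a).$$

It remains to bound, on $\Omega$, the terms of $G(z)=\operatorname{Im}\mathrm E_\theta(\Lambda_\theta e^{i\theta\cdot z})$ with $|I|\le q$. The term $I=\emptyset$ vanishes. Writing the sines as exponentials, we bound the others by
$$\sum_s(a/2)^{|s|^2}\exp\{-\omega^2|z-X_s|^2/(2d)\}, \tag{9}$$
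where $s$ runs over the vectors in $\{0,\pm1\}^n$ with $1\le|s|^2\le q$.

Let $s_0$ minimize $|z-X_s|$. Its term is at most $(a/2)\exp\{-\omega^2D(z)^2/(2d)\}$ if $|s_0|=1$, and at most $a^2/4=o(a)$ otherwise. If $s$ differs from $s_0$ in $j$ places, then on $\Omega$
$$|z-X_s|^2\ge\tfrac14|X_{s-s_0}|^2\ge\tfrac14\eta dj,$$
and there are at most $(2n)^j$ such $s$. The remaining terms of (9) therefore sum to at most $a\sum_{j\ge1}(2ne^{-\eta\omega^2/8})^j$. This is $o(a)$, since $\omega^2\asymp\log^2n$. ∎

We can now finish the proof. For a bona fide $\tilde f$, put
$$\delta^2=\max\Big\{1/n,\ \sup_{f\in\mathcal F_d}R(\tilde f,f)\Big\}, \tag{10}$$
and suppose that
$$\delta^2\le10^{-7}\min(d/n,\;n^{-4/5})/\log n. \tag{11}$$
The right-hand side exceeds $1/n$ for large $n$, so it suffices to derive a contradiction.

Take $a=300\delta$, which meets the conditions of lemma 4. By symmetry, $f_\theta(x)=f_0(x)\{1+a\sin(\theta\cdot x)\}$ is a density, with sample likelihood ratio $\Lambda_\theta$, and
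$$f_\theta^*(z)=f_0^*(z)+\frac a{2i}\{f_0^*(z+\theta)-f_0^*(z-\theta)\}.$$

Suppose that $\omega/2\le|\theta|\le2\omega$, which fails with probability at most $2e^{-cd}=o(a)$. We have $|tu\pm\theta|\ge|t\pm u\cdot\theta|$ and
$$1+t^2\le2(1+|\theta|^2)\{1+(t\pm u\cdot\theta)^2\}.$$
By lemma 2, the integral in (2) for $f_\theta$ is then at most a constant, depending only on $\beta$, times $1+a^2\omega^{2\beta}=1+o(1)$. The second moments are at most 4. Thus $f_0$ and $f_\theta$ lie in $\mathcal F_d$ when $L\ge L_0(\beta)$.

Let $\lambda$ be uniform on $[1,1+1/(10\omega)]$, independently of everything else. Lemma 2 gives $f_0^*(z)\ge1-|z|^2$ and $f_0^*((\lambda+1)\theta)=o(1)$. Hence
$$\operatorname{Im}f_\theta^*(\lambda\theta)=\frac a2\{f_0^*((\lambda-1)\theta)-f_0^*((\lambda+1)\theta)\}\ge0.45a .$$
By (1), $\mathrm E_{f_\theta}\mathrm E_\lambda|\tilde f^*(\lambda\theta)-f_\theta^*(\lambda\theta)|^2\le40\pi\delta^2\le(0.04a)^2$. Consequently
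$$\mathrm E_{f_\theta}\mathrm E_\lambda\operatorname{Im}\tilde f^*(\lambda\theta)\ge0.41a.$$

Average over $\theta$ and change the measure from $f_\theta$ to $f_0$. This gives $\mathrm EG(\lambda Y)\ge0.4a$, where the data now come from $f_0$ and $Y$ from $\tilde f$. By lemma 4,
$$\mathrm E\exp\{-\omega^2D(\lambda Y)^2/(2d)\}\ge\tfrac34 .$$
Hence, with probability at least $\frac12$, the exponential is at least $\frac12$, and then $D(\lambda Y)^2\le2d/\omega^2=d/(16p)$.

Compare $\lambda Y$ with the nearest of the points $\pm X_i$. Each $W$ coordinate in which their signs differ contributes at least $\frac14$ to $D(\lambda Y)^2$. On the event just described there are thus at most $d/(4p)\le M/2$ such coordinates, and at least half the blocks are copied. Some fixed block is therefore copied with probability at least $\frac14$. Lemma 3 now contradicts (11) for large $n$. ∎

### Proof of theorem 2: lower bound

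We first construct a test function. Let $\omega\ge1$ and $0<a\le\frac12$. The density on the line proportional to $\phi_1(z)(1+a\cos\omega z)$ has characteristic function $e^{-t^2/2}+a'\kappa(|t|)$, where $a'=a/\{2(1+ae^{-\omega^2/2})\}\ge a/3$ and
$$\kappa(t)=2e^{-(t^2+\omega^2)/2}(\cosh\omega t-1)=e^{-(t-\omega)^2/2}(1-e^{-\omega t})^2\qquad(t\ge0).$$
The last form shows that, with absolute constants,
$$\kappa(t)\le C(1-e^{-t^2/2}),\qquad\kappa(t)/t\le C\omega^{-1}e^{-(t-\omega)^2/4},\qquad I_\omega=\int_0^\infty\kappa(t)^2\,\frac{dt}t\asymp\frac1\omega.$$
Put $\mu(t)=\kappa(t)/(tI_\omega)$ for $t>0$. Then
$$\int\kappa\mu\,dt=1,\qquad\mu(t)\le Ce^{-(t-\omega)^2/4},\qquad\mu\ge c\ \text{ on }[\omega,\omega+2]. \tag{12}$$

Let $e_1,\dots,e_n$ be orthonormal in $\mathbb R^d$. For $y\ne0$, put $w_i=e_i\cdot y/\sqrt d$ and $V=|y|^2/d$, and now let
$$D(y)=\min_{i,\pm}|y/\sqrt d\pm e_i|.$$
Define
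$$\Delta_y(t)=e^{-t^2(V-|w|^2)/2}\prod_{i=1}^n\{e^{-t^2w_i^2/2}+a'\kappa(t|w_i|)\}-e^{-t^2V/2},\qquad F(y)=1-\frac1{a'}\int_0^\infty\Delta_y\,\mu\,dt .$$

**Lemma 5**

*There are absolute constants $a_0\in(0,\frac12]$ and $c>0$ such that, for $a\le a_0$,*
$$c\min\{1,\omega^2D(y)^2\}\le F(y)\le1 .$$

*Proof.* The upper bound holds because $\Delta_y\ge0$. For the lower bound, put $\zeta=1-\max_iw_i^2/V$ and expand the product.

The terms with exactly one factor $\kappa$ sum to $2a'e^{-(t^2V+\omega^2)/2}\sum_i(\cosh\omega tw_i-1)$. Put $s(x)=(\cosh x-1)/x^2$. The function $(\log s)'(x)=\coth(x/2)-2/x$ is positive and increasing for $x>0$. With $x=\omega t\sqrt V$, we therefore have
$$\sum_i(\cosh\omega tw_i-1)\le x^2s(x\sqrt{1-\zeta})\le x^2s(x-x\zeta/2).$$
So these terms sum to at most $a'\kappa(t\sqrt V)$ in all cases, and to at most $a'\kappa(t\sqrt V)e^{-c\zeta x}$ when $x\ge\frac12$.

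For the terms with two or more factors $\kappa$, use $a'\kappa(t|w_i|)\le Ca(1-e^{-t^2w_i^2/2})$. If $Ca\le1$, their sum is at most $(Ca)^2$ times the probability that at least two out of $n$ independent events, with probabilities $1-e^{-t^2w_i^2/2}$, occur. One of the two must have an index other than that of the largest $w_i^2$. The sum is thus at most $Ca^2\min(1,t^2V\zeta)$.

Since $dt/t$ is invariant under dilation,
$$\int\kappa(t\sqrt V)\mu(t)\,dt=1-\frac1{2I_\omega}\int\{\kappa(\xi t)-\kappa(t)\}^2\,\frac{dt}t,\qquad\xi=\max(V^{1/2},V^{-1/2}).$$
For $t\ge\omega+1$ we have $(\log\kappa)'(t)\le-\frac12$, and hence $\kappa(\xi t)\le\kappa(t)e^{-\omega(\xi-1)/2}$. Restricting the last integral to $[\omega+1,\omega+2]$ gives
$$\int\kappa(t\sqrt V)\mu(t)\,dt\le1-c\min(1,\omega^2\log^2V).$$

If $\omega|\log V|\ge1$, these bounds and (12) give $F\ge c-Ca$, which suffices for small $a_0$.

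If $\omega|\log V|<1$, then for $t\in[\omega,\omega+1]$ we have $x\ge\omega^2/2$ and $\kappa(t\sqrt V)\ge c$. Using the factor $e^{-c\zeta x}$ on this interval, and (12), we obtain
$$F\ge c\,\omega^2\log^2V+(c-Ca)\min(1,\omega^2\zeta).$$
In this case also
$$D(y)^2=(\sqrt V-1)^2+2\sqrt V(1-\sqrt{1-\zeta})\le C(\log^2V+\zeta),$$
and the lemma follows. ∎

Now let $\hat f$ have defect at most $\nu$, and define $\delta$ as in (10), with $\hat f$ in place of $\tilde f$. By (4) we may assume $\nu\le\nu_0$, for a small constant $\nu_0\le\frac1{10}$. We may also assume $\delta\le n^{-2/5}$. Then $|\hat f^*|\le2$, and the density $\tilde f=\hat f^+/\int\hat f^+$ is within $\nu$ of $\hat f$ in $L_1$. Put
$$\nu'=\max(\nu,\delta),\qquad\omega=(\nu'/\delta)^{1/\beta},\qquad a=a_0\omega^{-\beta},\qquad f_\theta(x)=\phi_d(x)\,\frac{1+a\cos(\omega\theta\cdot x)}{1+ae^{-\omega^2|\theta|^2/2}}.$$
As in the previous proof, $a\omega^\beta\le\frac12$ implies that $f_\theta\in\mathcal F_d$ for $|\theta|\le2$. For $\nu=0$ we have $\omega=1$, and these densities form the family $\mathcal G_d$.

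From here on, $\mathrm E$ without a subscript refers to data from $\phi_d$ and an independent $\theta\sim N(0,I_d/d)$. The event $\Theta=\{\frac12\le|\theta|\le2\}$ fails with probability at most $C/d$.

*Step 1: orthogonalizing the sample.* Let $\mathbf X$ be the $n\times d$ data matrix and $\Gamma=\mathbf X\mathbf X^{\mathsf T}/d$. Take for $e_i$ the rows of $\Gamma^{-1/2}\mathbf X/\sqrt d$, which are orthonormal. Put $Z_i=\sqrt d\,e_i\cdot\theta$, so that $\mathbf X\theta=\Gamma^{1/2}Z$.

Given the data, $Z$ is standard normal, and $\theta\cdot y$ is $w\cdot Z$ plus an independent $N(0,V-|w|^2)$ variable. Let
$$\Lambda=\prod_i\frac{f_\theta(X_i)}{\phi_d(X_i)},\qquad\Lambda'=\prod_i\frac{1+a\cos\omega Z_i}{1+ae^{-\omega^2/2}}.$$
Then
$$\mathrm E_\theta\{(\Lambda'-1)e^{it\theta\cdot y}\}=\Delta_y(t). \tag{13}$$

Both $\Lambda$ and $\Lambda'$ have mean 1, so
$$\mathrm E|\Lambda-\Lambda'|=2\,\mathrm E\Lambda'(1-\Lambda/\Lambda')^+\le2\,\mathrm E\Lambda'|\log(\Lambda/\Lambda')|.$$
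Since $a\omega^2\le\frac12$, the functions $\log(1+a\cos\omega z)$ and $\log(1+ae^{-\omega^2v/2})$, $v\ge0$, are 1-Lipschitz. Hence
$$|\log(\Lambda/\Lambda')|\le\sqrt n\,|(\Gamma^{1/2}-I_n)Z|+n\big||\theta|^2-1\big| .$$
Under the measure tilted by $\Lambda'$, the data keep their distribution. The $Z_i$ are independent of the data and of each other, are symmetric, and have variance at most 2. Also $d|\theta|^2-|Z|^2$ is $\chi^2_{d-n}$. In the Frobenius norm,
$$\mathrm E\|\Gamma^{1/2}-I_n\|^2\le\mathrm E\|\Gamma-I_n\|^2=n(n+1)/d.$$
As $d\ge n^4$, we conclude that
$$\mathrm E|\Lambda-\Lambda'|\le Cn^{3/2}d^{-1/2}\le Cn^{-1/2}\le C\delta. \tag{14}$$

*Step 2: the estimator concentrates near the points $\pm\sqrt d\,e_i$.* By (12), (13) and (14),
$$a'\,\mathrm E\int(1-F)\hat f\,dy=\mathrm E_\theta\Big[1_\Theta\int\{\mathrm E_{f_\theta}\hat f^*(t\theta)-\mathrm E_{\phi_d}\hat f^*(t\theta)\}\mu(t)\,dt\Big]+O(\delta).$$
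By (1), (12) and the Cauchy–Schwarz inequality, the expression in braces may be replaced by $f_\theta^*(t\theta)-\phi_d^*(t\theta)$, at a further cost of $O(\delta)$. With $v=|\theta|^2$, this difference is
$$\frac{a\,\{e^{-v(t-\omega)^2/2}+e^{-v(t+\omega)^2/2}-2e^{-v(t^2+\omega^2)/2}\}}{2(1+ae^{-v\omega^2/2})}.$$
On $\Theta$ it equals $a'\kappa(t)+O(|v-1|)$, uniformly in $t$. Moreover $\mathrm E|v-1|\le(2/d)^{1/2}\le\delta$. Since $\int\kappa\mu\,dt=1$, we get
$$\mathrm E\int(1-F)\hat f\,dy\ge1-C\delta/a.$$
As $0\le F\le1$ and $\delta/a=\nu'/a_0$, it follows that
$$\mathrm E\int F\tilde f\,dy\le C\delta/a+\nu\le C\nu'.$$

Put $h=C_2\sqrt{\nu'}/\omega$ with $C_2$ large, and then choose $\nu_0$ so small that $\omega h\le1$ for large $n$. Lemma 5 and Markov's inequality give
$$\mathrm E\int_{D(y)\le h}\tilde f\,dy\ge\tfrac34 . \tag{15}$$
Note that $h=C_2(\nu')^{1/2-1/\beta}\delta^{1/\beta}\le C_2n^{-2/(5\beta)}$.

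*Step 3: concentration implies variance.* For $1/(2h)\le t\le1/h$, put $U_t=2\sum_i\cos tZ_i$ and
$$Q_t(y)=\mathrm E_\theta(U_te^{it\theta\cdot y})=\sum_{i,\pm}\exp\{-t^2|y/\sqrt d\pm e_i|^2/2\}.$$
The points $\pm e_i$ are at least $\sqrt2$ apart, so $0\le Q_t\le1+2ne^{-t^2/4}\le2$. Consequently
$$\mathrm E_\theta U_t^2=\sum_{i,\pm}Q_t(\pm\sqrt d\,e_i)\le4n.$$
By (15),
$$\mathrm E\{U_t\hat f^*(t\theta)\}=\mathrm E\int Q_t\hat f\,dy\ge\tfrac34e^{-1/2}-2\nu\ge\tfrac14 .$$
The Cauchy–Schwarz inequality now gives $\mathrm E|\hat f^*(t\theta)|^2\ge1/(64n)$.

The event $\Theta^c$ contributes $O(1/d)$ to this expectation, and on $\Theta$ we have $\phi_d^*(t\theta)\le e^{-t^2/8}=o(n^{-1/2})$. Therefore
$$\mathrm E\{1_\Theta|\hat f^*(t\theta)-\phi_d^*(t\theta)|^2\}\ge1/(100n).$$
Integrating over $t$ and using (1), we find $4\pi\delta^2\ge1/(200nh)$. That is,
$$\delta^{2+1/\beta}\ge c\,n^{-1}(\nu')^{1/\beta-1/2}.$$
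If $\nu'=\delta$, this says that $\delta^2\ge cn^{-4/5}$. If $\nu'=\nu$, it says that $\delta^2\ge c\,\nu^{-(\beta-2)/(2\beta+1)}\rho_n$. In either case $\delta^2>1/n$ for large $n$, so $\delta^2$ is the maximal risk of $\hat f$, and the theorem follows. ∎
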